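# When does the method of multipliers solve monotone variational inequalities without constraint qualifications?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the classical and the proximal method of multipliers, with exact subproblems and penalty parameters $c_k$ bounded away from zero, for monotone variational inequalities in $\mathbb R^n$ with convex $C^1$ constraints. We assume that the solution set is nonempty and bounded, and that the operator plus the normal cone of the feasible set is maximal monotone, which is automatic for continuous operators. No qualification is imposed on the constraint functions, so Lagrange multipliers need not exist.

We prove that the iterates satisfy the Approximate Gradient Projection (AGP) condition and approach the solution set on every such problem if and only if $c_1+\dots+c_k=O(\max\{c_1,\dots,c_k\})$. For any other sequence, constant and polynomially growing ones included, there is a problem in six variables, with an affine operator and a unique solution, on which every run clusters at a non-solution. We also prove two complementary results. An adaptive update of the usual type succeeds on every problem in the class. If the data are real analytic or semialgebraic, so does every nondecreasing sequence of parameters.

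Keywords: variational inequalities, approximate gradient projection, method of multipliers, penalty parameters, constraint qualifications.

## 1 Introduction

Without a constraint qualification, a solution of a constrained problem may have no Lagrange multiplier. A primal-dual method then has no primal-dual point to converge to, and its standard convergence proof breaks down. Sequential optimality conditions were devised for this situation. They test the sequence produced by a method instead of its limit. Their usefulness depends on whether the methods in use produce sequences that pass the test.

Martínez and Svaiter [13] introduced the AGP condition in optimization. Gárciga Otero and Svaiter [9] carried it over to variational inequalities with continuous or maximal monotone operators (see also [10]). They proved that it is necessary without constraint qualifications, and sufficient for convex constraints when the operator values along the sequence are bounded. They ask that such conditions be related to the algorithms in use, but the sequences in their necessity proof are built from a known solution.

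The basic primal-dual algorithms for this problem are the method of multipliers and its proximal version, for which Rockafellar's theory [14, 15] gives convergence when multipliers exist. In convex programming the classical method needs no multipliers. Andrews, Carpentier and Taylor [1] show that it works whenever $\sum c_k=\infty$ and the objective and constraints have no common direction of recession; see also [6]. For variational inequalities, Kanzow and Steck [11] prove that limit points are solutions, but for a safeguarded method in which the multiplier estimates are forced to stay bounded. We know of no corresponding result for the unmodified methods applied to a merely monotone operator.

We show that the result for convex programs does not extend, and we find its exact replacement. Over the class of problems described in the abstract, a prescribed sequence of penalty parameters, bounded away from zero, always succeeds if and only if

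$$\sup_k\ \frac{c_1+\dots+c_k}{\max\{c_1,\dots,c_k\}}<\infty. \tag{G}$$

For nondecreasing sequences, (G) forces exponential growth. The traditional advantage of multiplier methods over penalty methods, that the parameter can be kept bounded, is therefore lost in general. We show that it is recovered for analytic and semialgebraic data.

Section 2 presents the methods and a criterion for AGP. Section 3 proves that (G) is sufficient and treats the adaptive update. Section 4 proves that (G) is necessary. Section 5 deals with analytic and semialgebraic problems.

## 2 AGP for the method of multipliers

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, let $g_1,\dots,g_p:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and put $\Omega=\{x\mid g(x)\le 0\}$. Problem $VIP(T,\Omega)$ asks for $x^*\in\Omega$ and $v^*\in T(x^*)$ with $\langle v^*,x-x^*\rangle\ge0$ for all $x\in\Omega$. Let $S$ be the set of such $x^*$. Throughout we assume:

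**(H)** $T+N_\Omega$ is maximal monotone, and $S$ is nonempty and bounded.

This hypothesis does not depend on the functions chosen to describe $\Omega$. Its first part holds if $\Omega$ meets the interior of the domain of $T$. We use this sum theorem and Minty's theorem freely; see [16, Chapter 12].

As in [9, 13], for $\gamma\in[-\infty,0]$ let $\Omega(x,\gamma)$ be the set of points $x+d$ such that, for each $i$,

$$g_i(x)+\langle\nabla g_i(x),d\rangle\le0\ \text{ if }\gamma<g_i(x)<0,\qquad \langle\nabla g_i(x),d\rangle\le0\ \text{ if }g_i(x)\ge0 .$$

The AGP residual is $\rho(x,v,\gamma)=P_{\Omega(x,\gamma)}(x-v)-x$.

**Theorem 2.1** ([9, Corollary 3.2]). *Let $T=F$ be single valued and continuous. If $x^k\to x^*\in\Omega$ and $\rho(x^k,F(x^k),\gamma)\to0$ for some $\gamma\in[-\infty,0]$, then $x^*\in S$.*

Fix $\sigma\ge0$ and parameters with $\inf_kc_k>0$. Write $t_k=c_1+\dots+c_k$ and $t_0=0$. A *run* of the method starts at any $(x^0,\lambda^0)\in\mathbb R^n\times\mathbb R^p$ and satisfies, for $k\ge1$,

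$$\begin{gathered}
v^k\in T(x^k),\qquad \lambda^k=\big(\lambda^{k-1}+c_k\,g(x^k)\big)_+,\\
v^k+\sum_i\lambda_i^k\nabla g_i(x^k)+\frac{\sigma^2}{c_k}(x^k-x^{k-1})=0 .
\end{gathered}\tag{1}$$

The classical method is $\sigma=0$ and the proximal method is $\sigma=1$. We say that a run *succeeds* if

$$\operatorname{dist}(x^k,S)\to0\qquad\text{and}\qquad\rho(x^k,v^k,\gamma)\to0\ \text{ for every }\gamma\in[-\infty,0).$$

**Lemma 2.2.** *Suppose that $g_i(x^k)\le o(1+\|x^k\|)$ for each $i$, and $\langle v,x^k-y\rangle\le o(1+\|x^k\|)$ for each $y\in\Omega$ and $v\in T(y)$. Then $\{x^k\}$ is bounded and $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* By maximality of $T+N_\Omega$, the set $S$ is described by the inequalities $\varphi\le0$, where $\varphi$ ranges over the convex functions $g_i$ and $\langle v,\cdot-y\rangle$ in the statement. Hence all cluster points lie in $S$.

Suppose $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$ along a subsequence. For $x^*\in S$ and $s>0$, convexity gives $\varphi\big(x^*+s(x^k-x^*)/\|x^k\|\big)\le o(1)$. Thus $x^*+sd\in S$ for all $s>0$, contrary to (H). $\square$

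Call $(x,v,\lambda,b,u)$ *admissible* if

$$v\in T(x),\qquad v+\sigma b+\sum_i\lambda_i\nabla g_i(x)=0,\qquad 0\le\lambda\perp u-g(x)\ge0 .$$

Its *state* is $z=(\sigma x,\lambda)$ and its *velocity* is $w=(b,u)$. Let $M$ be the operator on $\mathbb R^{n+p}$ whose graph consists of the pairs $(z,-w)$. Each step of (1) gives an admissible tuple with

$$z^k=(\sigma x^k,\lambda^k),\qquad w^k=(b^k,u^k)=(z^k-z^{k-1})/c_k .$$

By convexity of the $g_i$, every admissible tuple satisfies

$$\langle v+\sigma b,\,x-y\rangle\le\langle\lambda,\,g(y)-u\rangle\qquad\text{for all }y\in\mathbb R^n. \tag{2}$$

The next proposition is the proximal point interpretation of [14, 15], together with an observation from [5].

**Proposition 2.3.** *Each step of (1) has a solution, $M$ is maximal monotone, and $\|w^k\|$ is nonincreasing along every run.*

*Proof.* Write (2) for two admissible tuples, each time with $y$ the point of the other tuple, and add. Since $g(x)\le u$ and $T$ is monotone, we get $\langle z-z',w-w'\rangle\le0$. So $M$ is monotone. For consecutive iterates this reads $\langle w^{k+1},w^{k+1}-w^k\rangle\le0$, whence $\|w^{k+1}\|\le\|w^k\|$.

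The function $\phi(x)=\|(\lambda^{k-1}+c_kg(x))_+\|^2/(2c_k)$ is convex and $C^1$, so $T+\nabla\phi$ is maximal monotone. If $\sigma>0$, the step is solvable by Minty's theorem. If $\sigma=0$, let $x_\epsilon$ be the zero of $T+\nabla\phi+\epsilon I$. For $y\in\Omega$ and $v\in T(y)$,

$$\langle v,x_\epsilon-y\rangle+\phi(x_\epsilon)\le\phi(y)+\epsilon\|y\|^2/4 .$$

In particular $g(x_\epsilon)_+=O(1+\|x_\epsilon\|^{1/2})$. By Lemma 2.2, $\|x_\epsilon\|$ cannot tend to infinity along a sequence $\epsilon\to0$. Any cluster point is a zero of $T+\nabla\phi$ and solves the step.

It follows that $I+c_kM$ is onto (for $\sigma=0$, note that $b$ is unrestricted). Hence $M$ is maximal. $\square$

The following criterion requires no bound on $v^k$ or $\lambda^k$.

**Proposition 2.4.** *If a sequence of admissible tuples satisfies*

$$(1+\|z^k\|)\,\|w^k\|\to0, \tag{3}$$

*then $\operatorname{dist}(x^k,S)\to0$ and $\rho(x^k,v^k,\gamma)\to0$ for every $\gamma\in[-\infty,0)$.*

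*Proof.* We have $g(x^k)\le u^k\to0$. For $y\in\Omega$ and $v\in T(y)$, monotonicity and (2) give

$$\langle v,x^k-y\rangle\le-\langle z^k-(\sigma y,0),w^k\rangle\to0 .$$

So Lemma 2.2 applies.

Let $\rho_k=\rho(x^k,v^k,\gamma)$. Since $x^k\in\Omega(x^k,\gamma)$, the projection inequality gives $\|\rho_k\|^2\le-\langle v^k,\rho_k\rangle$. For large $k$, if $\lambda_i^k>0$ then $g_i(x^k)=u_i^k>\gamma$, and therefore $\langle\nabla g_i(x^k),\rho_k\rangle\le|u_i^k|$. Hence

$$\|\rho_k\|^2\le\sigma\|b^k\|\|\rho_k\|+\|\lambda^k\|\|u^k\|,$$

and $\rho_k\to0$. $\square$

We compare runs with reference sequences by a discrete Gronwall inequality.

**Lemma 2.5.** *Suppose $\langle d_k,d_k-d_{k-1}-e_k\rangle\le\varepsilon_k$ with $\varepsilon_k\ge0$, for $k=1,\dots,K$. Then*

$$\Big(\|d_K\|^2+\sum_{k=1}^K\|d_k-d_{k-1}\|^2\Big)^{1/2}\le\|d_0\|+2\sum_{k=1}^K\|e_k\|+\Big(2\sum_{k=1}^K\varepsilon_k\Big)^{1/2}.$$

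*Proof.* Let $A$ be the largest value of the left side when $K$ is replaced by $0,\dots,K$. Sum the identities $2\langle d_k,d_k-d_{k-1}\rangle=\|d_k\|^2-\|d_{k-1}\|^2+\|d_k-d_{k-1}\|^2$. This gives $A^2\le\|d_0\|^2+2A\sum\|e_k\|+2\sum\varepsilon_k$, and the bound follows. $\square$

## 3 AGP for geometrically growing penalty parameters

As in [9], our reference points come from the external penalty method.

**Proposition 3.1.** *There is a function $R$, depending only on the problem and on $\sigma$, such that $R(t)=o(\sqrt t)$ as $t\to\infty$ and every run satisfies*

$$\|z^k\|\le\|z^0\|+R(t_k),\qquad c_j\|w^j\|\le\|z^0\|+R(t_k)\quad(1\le j\le k).$$

*Proof.* Let $x_t$ solve one step of (1) with $\sigma=0$, initial multiplier $0$ and parameter $t$. Put $\mu_t=t\,g(x_t)_+$. For any $\sigma$, this gives an admissible tuple with state $\zeta_t=(\sigma x_t,\mu_t)$ and velocity $(0,\mu_t/t)$. By (2) and monotonicity,

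$$\langle v,x_t-y\rangle+t\|g(x_t)_+\|^2\le0\qquad(y\in\Omega,\ v\in T(y)).$$

Lemma 2.2 shows that $x_t$ stays bounded as $t\to\infty$ and has feasible cluster points. Taking for $(y,v)$ a solution $(x^*,v^*)$, we get $t\|g(x_t)_+\|^2\to0$. Thus

$$-(0,\mu_t/t)\in M(\zeta_t),\qquad\|\mu_t\|\le\|\zeta_t\|=o(\sqrt t). \tag{4}$$

Now take $t=t_k$ and apply Lemma 2.5 with $d_j=z^j-\zeta_t$, $e_j=c_j(0,\mu_t/t)$ and $\varepsilon_j=0$. Its hypothesis is the monotonicity of $M$. Both bounds follow with $R(t)=4\|\zeta_t\|$. $\square$

**Theorem 3.2.** *Under (H) and (G), every run succeeds.*

*Proof.* Since $\|w^k\|\le\|w^j\|$ for $j\le k$, Proposition 3.1 gives

$$(1+\|z^k\|)\|w^k\|=\frac{o(t_k)}{\max_{j\le k}c_j}\to0 .$$

Apply Proposition 2.4. $\square$

In practice the parameter is raised only when the residual fails to decrease enough [2]. Fix $0<\theta<1<\beta$, let $c_2=c_1>0$, and for $k\ge2$ set

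$$c_{k+1}=c_k\ \text{ if }\|w^k\|\le\theta\|w^{k-1}\|,\qquad c_{k+1}=\beta c_k\ \text{ otherwise.} \tag{5}$$

**Theorem 3.3.** *Under (H), every run with the update (5) succeeds.*

*Proof.* Call a *stage* a maximal set of consecutive steps with the same parameter. The step lengths $\Delta_0,\Delta_1,\dots$ of $z^k$ within a stage satisfy $\Delta_i\le\theta^{i-1}\Delta_0$ for $i\ge1$. If some stage is infinite, then $z^k$ converges and (3) holds.

Otherwise choose $L\ge1$ with $\kappa:=1+\theta^{L-1}/(1-\theta)<\sqrt\beta$. Consider the stage with parameter $c=c_1\beta^m$, and let $a_m$ be the norm of the state from which it starts. By Proposition 3.1, both $\Delta_0$ and the norms of the states reached in its first $L$ steps are at most $a_m+o(\sqrt c)$. The remaining steps have total length at most $(\kappa-1)\Delta_0$. So $\|z^k\|\le\kappa a_m+o(\sqrt c)$ throughout the stage.

In particular $a_{m+1}\le\kappa a_m+o(\beta^{m/2})$, which implies $a_m=o(\beta^{m/2})$. Within the stage we thus have $\|z^k\|=o(\sqrt c)$ and $\|w^k\|\le\Delta_0/c=o(1/\sqrt c)$. This proves (3). $\square$

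## 4 Failure of AGP for all other prescribed penalty parameters

Write $x=(\xi,y,\nu)\in\mathbb C\times\mathbb R\times\mathbb R^3=\mathbb R^6$, with the real inner product, and define

$$F(x)=(\mathrm i\xi,\,1,\,0),\qquad g_l(x)=\nu_l\quad(l=1,2,3).$$

The operator $F$ is affine and satisfies $\langle F(x)-F(x'),x-x'\rangle=0$.

**Theorem 4.1.** *Let $\sigma\ge0$, and let $\{c_k\}$ be bounded away from zero and violate (G). There is a convex $C^1$ function $g_4$ on $\mathbb R^6$ with the following properties.*

1. *The feasible set is $\Omega=\{(0,y,0)\mid0\le y\le1\}$. Thus $VIP(F,\Omega)$ satisfies (H), with $S=\{0\}$.*
2. *Every run of (1) has $(0,1,0)$ as a cluster point.*

When (G) fails, long initial parts of a run are, after rescaling, fine discretizations of a continuous motion. We make the multipliers in this motion wind around a slowly advancing axis. The rotation carries them across a hyperplane beyond which the subproblem prefers $y=1$. The function $g_4$ encodes infinitely many such episodes, at widely separated scales.

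### 4.1 One block

Write points of $\mathbb R^7$ as $P=(x,a)=(\xi,y,U)$, where $U=(\nu,a)\in\mathbb R^4$. For $\lambda\in\mathbb R^4$ put $\lambda^\flat=(\lambda_1,\lambda_2,\lambda_3)$. Let $J$ be a real-linear isometry of $\mathbb C$ onto the plane $\{U\mid U_1+U_2+U_3=0,\ U_4=0\}$.

Fix $0<\eta\le1/100$ and set

$$q=\big(\eta,\eta,\eta,\sqrt{1-3\eta^2}\big),\qquad\omega=J1+(1,1,1,0).$$

Then $\|q\|=1$, $q\perp J\mathbb C$ and $\|\omega\|=2$. For $s\ge0$ define

$$r(s)=\eta\big((1+s)^{2/5}-1\big),\qquad \xi(s)=\eta^3(e^{\mathrm is}-1),\qquad y(s)=-\eta+\int_s^\infty r\,r'',$$

$$\Lambda(s)=r(s)\,q-J(\mathrm i\xi(s)).$$

Direct computation gives $-2\eta\le y(s)\le-\eta$, $\ rr'\le\eta^2$, and $|\xi(s)|\le\eta^3\min\{s,2\}\le4\eta^2r(s)$. Consequently

$$\Lambda\ge0,\qquad\|\Lambda^\flat\|\le2\eta\Lambda_4,\qquad\Lambda'=r'q+J(\xi+\eta^3). \tag{6}$$

Put $h(s)=\langle\omega,\Lambda(s)\rangle=3\eta\,r(s)+\eta^3\sin s$.

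**Lemma 4.2.** *There are $0<s^*<\bar s$ such that $H:=h(s^*)>0$ and the quantities*

$$\varepsilon(s)=\big(h(s)/H-1\big)_+,\qquad E=\Big(2\int_0^{\bar s}\varepsilon\Big)^{1/2}$$

*satisfy*

$$\varepsilon=0\ \text{ on }[0,s^*],\qquad h(\bar s)-2E>H,\qquad E<\eta\,r(\bar s)/4 .$$

*Proof.* For a large integer $m$, let $\hat s=\pi/2+2\pi m$ and $s^*=\hat s-m^{-1/3}$. The function $h$ increases on $[\hat s-\pi,\hat s]$. For $s\le\hat s-\pi$,

$$h(s^*)-h(s)\ge3\eta\big(r(s^*)-r(\hat s-\pi)\big)-\eta^3m^{-2/3}/2 .$$

This is positive for large $m$, because the first term has order $m^{-3/5}$. So $\varepsilon=0$ on $[0,s^*]$.

Next, $H$ has order $m^{2/5}$, and $V:=h'(s^*)\ge\eta^3\sin(m^{-1/3})$. Fix $m$ so large that also $HV>4$. For $\bar s=s^*+\delta$ and $\delta\downarrow0$,

$$h(\bar s)-H\sim V\delta,\qquad E\sim\delta\sqrt{V/H}.$$

Since $V>2\sqrt{V/H}$, any small $\delta$ will do. $\square$

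The *block* is the compact convex set $B=B_1+B_2+B_3$, where

$$\begin{aligned}
B_1&=\{(\xi,\,0,\,J(\xi+\eta^3))\mid|\xi|\le2\eta^3\},\\
B_2&=\operatorname{conv}\{(0,\,y(s),\,r'(s)q)\mid0\le s\le\bar s\},\\
B_3&=\{\theta\,(0,\,1,\,-\omega/H)\mid0\le\theta\le1\}.
\end{aligned}$$

On $B$ we have $a>0$, $|\xi|\le\eta$ and $-2\eta\le y\le1$. By (6), $P(s):=(\xi(s),y(s),\Lambda'(s))$ belongs to $B$ for $0\le s\le\bar s$.

**Lemma 4.3.** *For $0\le s\le\bar s$, the linear functional $\ell_s(\xi,y,U)=\langle\mathrm i\xi(s),\xi\rangle+y+\langle\Lambda(s),U\rangle$ satisfies*

$$\ell_s(P(s))\le\min_B\ell_s+\varepsilon(s),\qquad\ell_s(P(s))\le-\eta/2 .$$

*Proof.* The functional is constant on $B_1$. At the generator of $B_2$ with parameter $s'$ it equals $y(s')+r(s)r'(s')$. The derivative of this expression in $s'$ is $(r(s)-r(s'))r''(s')$, and $r''<0$, so its minimum is at $s'=s$. On $B_3$ the minimum is $-\varepsilon(s)$. This proves the first inequality. For the second,

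$$\ell_s(P(s))=y(s)+\langle\Lambda(s),\Lambda'(s)\rangle\le-\eta+\eta^2+2\eta^6. \qquad\square$$

### 4.2 Proof of Theorem 4.1

Since (G) fails, there is an infinite set $\mathcal K$ of indices along which $\max_{k\le K}c_k/t_K\to0$.

*Step 1: the constraint.* We choose numbers $\eta_j$ and increasing indices $K_j\in\mathcal K$ recursively, starting from $\eta_1=1/100$. Given $\eta_j$, form its block $B$, with final time $\bar s$. For $K_j$ to be specified, put

$$\tau_j=t_{K_j}/\bar s,\qquad C_j=\{(\xi,y,U/\sqrt{\tau_j})\mid(\xi,y,U)\in B\}.$$

We take $K_j$ large enough that $\|U\|\le\eta_j$ on $C_j$. Then we choose $\eta_{j+1}>0$ so that

$$\eta_{j+1}\le\min\{\eta_j/2,\ 1/\tau_j\},\qquad a\ge4\eta_{j+1}\ \text{ on }C_1\cup\dots\cup C_j. \tag{7}$$

Let $I=\{(0,y,0)\in\mathbb R^7\mid0\le y\le1\}$. The set $I\cup\bigcup_jC_j$ is compact, and so is its convex hull $C$. We have $a\ge0$ on $C$, with equality exactly on $I$.

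Let $\chi$ be the increasing homeomorphism of $[0,\infty)$ with $\chi(3\eta_j)=\eta_{j+1}$ that is linear between these points and has slope one beyond $3\eta_1$. Then $\chi(t)\le t$. Put $\psi(t)=\int_0^t\chi^{-1}$ and

$$g_4(x)=\min\{a+\psi(\|x-x'\|)\mid(x',a)\in C\}. \tag{8}$$

This function is finite and convex. At every point it is touched from above by a differentiable function $a+\psi(\|\cdot-x'\|)$, so it is $C^1$. It is nonnegative, and it vanishes exactly when $(x,0)\in I$. This proves item 1.

It remains to specify $K_j$. Fix $j$, write $\eta,K,\tau$ for $\eta_j,K_j,\tau_j$, and let $K\to\infty$ in $\mathcal K$. Then $\tau\to\infty$, and the points $s_k=t_k/\tau$, $0\le k\le K$, form a partition of $[0,\bar s]$ whose mesh tends to zero.

All $O$ and $o$ terms below refer to this limit. They are uniform in $k\le K$, in all runs with $\|z^0\|\le j$, and in all later choices that obey the rules above. We show that, for large $K$,

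$$\|x^K-(0,1,0)\|\le8\eta . \tag{9}$$

By uniformity, $K_j$ can be fixed so that (9) holds whatever is chosen afterwards. Item 2 then follows, since $\eta_j\to0$.

*Step 2: the other blocks.* Consider a functional $\ell(P)=\langle f_0,x\rangle+\langle\lambda,U\rangle$ with

$$f_0=(\mathrm i\xi_0,1,0)+o(1),\quad|\xi_0|\le1,\quad\|\lambda^\flat\|\le3\eta\lambda_4,\quad\tau^{1/4}\le\lambda_4=O(\sqrt\tau). \tag{10}$$

On the earlier blocks, $\|\nu\|\le1$ and (7) give $\langle\lambda,U\rangle\ge\eta\lambda_4\to\infty$. On $I$ and on the later blocks, $|\xi|\le1/\tau$, $\|U\|\le1/\tau$ and $-2/\tau\le y\le1$. Hence

$$\ell\ge-o(1)\quad\text{on }I\cup\bigcup_{l\ne j}C_l . \tag{11}$$

*Step 3: a reference sequence.* Define $\tilde P^k=(\tilde x^k,\tilde a^k)\in C_j$ and $\tilde\lambda^k\ge0$ by

$$\tilde U^k=\Lambda'(s_k)/\sqrt\tau,\qquad\tilde P^k=(\xi(s_k),y(s_k),\tilde U^k),\qquad\tilde\lambda^k=\sqrt\tau\,\Lambda(s_k)+(0,0,0,\tau^{1/4}).$$

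By (8), $g(\tilde x^k)\le\tilde U^k$.

The functional $\tilde\ell_k(P)=\langle F(\tilde x^k),x\rangle+\langle\tilde\lambda^k,U\rangle$ satisfies (10). At a point of $C_j$ it differs by $O(\tau^{-1/4})$ from the value of $\ell_{s_k}$ at the corresponding point of $B$. Lemma 4.3 and (11) therefore give

$$\tilde\ell_k(\tilde P^k)\le\min_C\tilde\ell_k+\varepsilon(s_k)+o(1).$$

Put $f=F(\tilde x^k)+(0,0,(\tilde\lambda^k)^\flat)$. By (6), $\|f\|\le3\eta\tilde\lambda_4^k$ for large $K$. By Young's inequality, for every $d\in\mathbb R^6$,

$$\langle f,d\rangle+\tilde\lambda^k_4\,\psi(\|d\|)\ge-\|f\|\,\chi(3\eta)\ge-O(\tau^{-1/2}).$$

Given any $x$, write $x=x'+d$ with $(x',a)$ optimal in (8), and combine the last two estimates. We obtain

$$\langle F(\tilde x^k),\tilde x^k-x\rangle\le\langle\tilde\lambda^k,g(x)-\tilde U^k\rangle+\varepsilon(s_k)+o(1), \tag{12}$$

uniformly in $x\in\mathbb R^6$.

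*Step 4: the run follows the reference sequence.* Put $\tilde z^k=(\sigma\tilde x^k,\tilde\lambda^k)$ and $d_k=z^k-\tilde z^k$. Add (12) at $x=x^k$ to inequality (2) for the $k$-th iterate, tested at $\tilde x^k$. Using $g(x^k)\le u^k$ and $g(\tilde x^k)\le\tilde U^k$, we get

$$\langle d_k,\,w^k-(0,\tilde U^k)\rangle\le\varepsilon(s_k)+o(1).$$

Multiplied by $c_k=\tau(s_k-s_{k-1})$, this is the hypothesis of Lemma 2.5 with

$$e_k=c_k(0,\tilde U^k)-(\tilde z^k-\tilde z^{k-1}),\qquad\varepsilon_k=c_k\big(\varepsilon(s_k)+o(1)\big).$$

The curves are smooth and the mesh tends to zero, so $\sum\|e_k\|=o(\sqrt\tau)$ and $2\sum\varepsilon_k=\tau(E^2+o(1))$. Also $\|d_0\|=O(\tau^{1/4})$. Therefore

$$\big\|\lambda^K/\sqrt\tau-\Lambda(\bar s)\big\|\le E+o(1).$$

By Lemma 4.2 and (6), there is $\delta_0>0$ such that, for large $K$,

$$\frac{\langle\omega,\lambda^K\rangle}{H\sqrt\tau}\ge1+\delta_0,\qquad\|(\lambda^K)^\flat\|\le3\eta\lambda_4^K,\qquad\frac{r(\bar s)}2\le\frac{\lambda_4^K}{\sqrt\tau}\le\frac{\|\lambda^K\|}{\sqrt\tau}\le2r(\bar s). \tag{13}$$

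We also need $w^K=o(1)$. Let $K'$ be the last index with $s_{K'}\le s^*$. Since $\varepsilon$ vanishes on $[0,s^*]$, Lemma 2.5 gives $\sum_{k\le K'}\|d_k-d_{k-1}\|^2=o(\tau)$. Moreover $\|\tilde z^k-\tilde z^{k-1}\|=O(\sqrt\tau\,(s_k-s_{k-1}))$, so the squares of these increments also sum to $o(\tau)$. Hence

$$\big(\inf_kc_k\big)\,t_{K'}\|w^K\|^2\le\sum_{k\le K'}c_k^2\|w^k\|^2=o(\tau).$$

As $t_{K'}\sim s^*\tau$, we conclude that $w^K=o(1)$.

*Step 5: the last subproblem.* Now put $f=F(x^K)+\sigma b^K+(0,0,(\lambda^K)^\flat)$. By (1), $x^K$ minimizes $\langle f,\cdot\rangle+\lambda_4^Kg_4$. Write $x^K=x'+d$, with $P'=(x',a')$ optimal in (8). Then $d$ minimizes $\langle f,\cdot\rangle+\lambda^K_4\psi(\|\cdot\|)$, and $P'$ minimizes over $C$ the functional

$$\ell(P)=\langle F(x^K)+\sigma b^K,x\rangle+\langle\lambda^K,U\rangle .$$

The first fact gives $\|d\|=\chi(\|f\|/\lambda_4^K)$, so

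$$\lambda_4^K\|d\|\le\|f\|\le2+\|d\|+3\eta\lambda_4^K .$$

Thus $\|d\|\le4\eta$ for large $K$. In particular $|\xi^K|\le1$, and $\ell$ satisfies (10).

At the point $(-\eta^3,\,y(\bar s),\,r'(\bar s)q/\sqrt\tau)$ of $C_j$, (13) gives

$$\ell\le\eta^3-\eta+2\eta^2+o(1)<-\eta/2 .$$

Comparing with (11), we see that $P'\in C_j$.

Along the rescaled segment $B_3$, the slope of $\ell$ in $\theta$ is $1-\langle\omega,\lambda^K\rangle/(H\sqrt\tau)+o(1)$. This is negative by (13). So $P'$ has $\theta=1$, and its $y$-coordinate lies in $[1-2\eta,1]$. Its $\xi$- and $\nu$-components have norm at most $\eta$. Together with $\|d\|\le4\eta$, this proves (9). $\square$

**Corollary 4.4.** *Let $\sigma\ge0$ and $\inf_kc_k>0$. The following statements are equivalent.*

1. *The sequence $\{c_k\}$ satisfies (G).*
2. *On every problem satisfying (H), every run has $\rho(x^k,v^k,\gamma)\to0$ for all $\gamma\in[-\infty,0)$.*
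3. *On every problem satisfying (H), every run has $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* By Theorem 3.2, item 1 implies the other two. If (G) fails, Theorem 4.1 contradicts item 3. By Theorem 2.1, applied to the subsequence converging to $(0,1,0)$, it also contradicts item 2. $\square$

**Remark 4.5.** For nondecreasing parameters, (G) says that $t_k=O(c_k)$, which forces $t_k$ and $c_k$ to grow at least exponentially. Thus $c_k=1.01^k$ always succeeds, while $c_k=1$, $c_k=k^{100}$ and $c_k=\exp(k^{0.99})$ can all fail.

## 5 AGP for the analytic and semialgebraic case

Call a set or a map *tame* if it is globally subanalytic. We use the standard properties of this o-minimal structure [8]: closure under first-order definitions, existence of tame selections, $C^3$ cell decomposition, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty tame $Y$. We also use the Puiseux expansion [7]: for large $t$, a tame function of $t$ is a convergent series $\sum_{j\le j_0}a_jt^{j/m}$, which can be differentiated term by term.

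Call $VIP(T,\Omega)$ *locally tame* if the graphs of $T$ and of the $g_i$ over every closed ball are tame. This holds when each of the data is semialgebraic or real analytic on $\mathbb R^n$. It allows set-valued operators that are not locally bounded.

The following lemma is an analogue of a theorem of Bewley and Kohlberg [3]. They solved the recursion for the values of a stochastic game, up to $O(\log k)$, by a series in fractional powers, and suggested that other recursions could be treated likewise; see also [4]. We need a version for monotone operators and include a proof. The derivative estimate in it is of the kind used in [12].

**Lemma 5.1.** *Let $M$ be a maximal monotone operator on a Euclidean space, with tame graph. Put $\Sigma_t=\{(z,tw)\mid-w\in M(z)\}$ and suppose $\operatorname{dist}(0,\Sigma_t)=o(\sqrt t)$. Then there are $\alpha\in(0,1/2)$ and $C^1$ curves $Z,W$, defined for large $t$, such that $-W\in M(Z)$ and*

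$$Z=O(t^\alpha),\quad W=O(t^{\alpha-1}),\quad W'=O(t^{\alpha-2}),\quad Z'-W=O(1/t). \tag{14}$$

*Proof.* The set $\Sigma_t$ is closed, and any difference $(z,y)$ of two of its points satisfies $\langle z,y\rangle\le0$.

*Step 1: successive corrections.* For a finite sum $P(t)=\sum a_it^{\alpha_i}$ with positive rational exponents, put $\hat P=(P,tP')$ and $\delta_P(t)=\operatorname{dist}(\hat P(t),\Sigma_t)$. For $\beta>0$, Minty's theorem gives a unique, hence tame, $h(t)$ with

$$\hat P+(h,\beta h)\in\Sigma_t. \tag{15}$$

If $\hat P+(e,f)$ is a nearest point of $\Sigma_t$, then $\langle h-e,\beta h-f\rangle\le0$, so $\|h-e\|\le\|f/\beta-e\|$. Thus $\|h\|$ and $\delta_P$ have the same order.

If $\delta_P$ is unbounded, it has order $t^\beta$ for some rational $\beta>0$. Use this $\beta$ in (15). Then $h=at^\beta+o(t^\beta)$ with $a\ne0$, and $\delta_{P+at^\beta}=o(t^\beta)$.

Starting from $P_0=0$, we obtain sums $P_j=\sum_{i\le j}a_it^{\alpha_i}$ with $a_i\neq0$ and $1/2>\alpha_1>\alpha_2>\dots>0$, where $\delta_{P_j}$ has order $t^{\alpha_{j+1}}$. Suppose the process stops at some $P$ with $\delta_P$ bounded. Take $\beta=1$ in (15) and set $Z=P+h$, $W=P'+h/t$. Since $h$ is bounded and tame, (14) follows.

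Assume from now on that the process never stops.

*Step 2: linearization.* Call a tame family $Y_t\subseteq\Sigma_t$ *close* if $\operatorname{dist}(\hat P_j,Y_t)=O(t^{\alpha_{j+1}})$ for every $j$. The family $\Sigma_t$ is close. The bound for one $j$ implies it for all smaller $j$. Hence, if a finite union of tame families is close, so is one of them.

Take a close family whose dimension $d$, for large $t$, is minimal. By cell decomposition, split it into families of $C^3$ manifolds. Split these according to the coordinate $d$-plane onto which the tangent space projects with the largest absolute determinant, and decompose again. Keeping a close piece, we may assume the following after a permutation of coordinates. The set $Y_t$ is the graph of a $C^3$ map $\phi_t$ on an open set $O_t\subseteq\mathbb R^d$. The first partial derivatives of $\phi_t$ are bounded by $1$ in absolute value (Cramer's rule), and each third partial derivative has constant sign.

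The family $\overline{Y_t}\setminus Y_t$ has smaller dimension, so it is not close. Hence there are $j_0$ and $\alpha_{j_0+1}<\beta_1<\beta_2<\beta_3$ with

$$\operatorname{dist}(\hat P_{j_0},\overline{Y_t}\setminus Y_t)\ge t^{\beta_3}\qquad\text{for large }t.$$

Choose tame curves $X_j=(p_j,\phi_t(p_j))\in Y_t$ with $X_j-\hat P_j=O(t^{\alpha_{j+1}})$.

For large $t$, the ball of radius $2t^{\beta_2}$ about $p_{j_0}$ lies in $O_t$. Otherwise, following a radius up to its first point outside $O_t$ would produce a point of $\overline{Y_t}\setminus Y_t$ within $O(t^{\beta_2})$ of $X_{j_0}$.

Each first partial derivative of $\phi_t$ is bounded by $1$ and is convex or concave along coordinate lines. So the second partial derivatives are $O(t^{-\beta_2})$ on the ball of radius $t^{\beta_2}$. Together with the Puiseux expansion of $D\phi_t(p_{j_0})$, this gives a constant matrix $A$ and $\kappa>0$ such that

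$$D\phi_t=A+O(t^{-\kappa})\quad\text{on the ball of radius }t^{\beta_1}\text{ about }p_{j_0}. \tag{16}$$

For each $j\ge j_0$, this ball contains $p_j$ when $t$ is large.

*Step 3: contradiction.* Let $V$ be the graph of $A$, in the original coordinates ($V=\{0\}$ if $d=0$). Let $\pi$ be the orthogonal projection onto $V^\perp$. By (16), every $(z,y)\in V$ is a limit of differences of points of $\Sigma_t$, so $\langle z,y\rangle\le0$. Therefore $\pi(a_i,\alpha_ia_i)\ne0$ for every $i$.

Fix $j\ge j_0$ with $\alpha_{j+1}-\kappa<\inf_i\alpha_i$. For $m>j$, (16) gives $\pi(X_j-X_m)=O(t^{\alpha_{j+1}-\kappa})$. Hence

$$\pi(X_j-\hat P_j)=\sum_{i=j+1}^m\pi(a_i,\alpha_ia_i)\,t^{\alpha_i}+O(t^{\alpha_{m+1}}).$$

Since $m$ is arbitrary, the Puiseux expansion of the left side has infinitely many positive exponents. This is impossible. $\square$

**Theorem 5.2.** *Let $VIP(T,\Omega)$ be locally tame and satisfy (H). Let $\sigma\ge0$, and let $\{c_k\}$ be positive and nondecreasing, possibly constant. Then every run succeeds, and $(1+\|z^k\|)\|w^k\|=O(t_k^{-\kappa})$ for some $\kappa>0$.*

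*Proof.* Let $B$ be a closed ball containing $S$ in its interior. By the sum theorem, $T+N_B$ and $T+N_B+N_\Omega$ are maximal monotone. The zero set of the latter is convex and meets the interior of $B$ exactly in the compact set $S$, so it equals $S$. Thus $VIP(T+N_B,\Omega)$ satisfies (H), and its operator $M$ has tame graph.

By (4), Lemma 5.1 applies to that operator. The resulting curves satisfy $(1+\|Z\|)\|W\|\to0$. By Proposition 2.4, the points $x$ of the corresponding admissible tuples are eventually interior to $B$. Hence, for large $t$, we have $-W(t)\in M(Z(t))$ for the operator $M$ of the original problem as well.

For $k$ beyond a fixed index $k_0$, put

$$d_k=z^k-Z(t_k),\qquad e_k=c_kW(t_k)-\big(Z(t_k)-Z(t_{k-1})\big).$$

Then

$$c_k\big(w^k-W(t_k)\big)=d_k-d_{k-1}-e_k. \tag{17}$$

By monotonicity of $M$, Lemma 2.5 applies from $k_0$ on, with $\varepsilon_k=0$. By (14),

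$$\|e_k\|=O\Big(\int_{t_{k-1}}^{t_k}\big(t^{-1}+\min\{c_k,t\}\,t^{\alpha-2}\big)\,dt\Big).$$

Given a large $K$, define $m$ by $t_{m-1}<t_K/2\le t_m$, and put $Q=\sum_{k=m}^Kc_k^2$. Since the parameters are nondecreasing,

$$c_1t_K/2\le c_mt_K/2\le Q\le t_K^2 .$$

The errors $\|e_k\|$ with $k\le m$ sum to $O(\log t_K+c_m^\alpha)$. Those with $m<k\le K$ sum to $O(1+Qt_K^{\alpha-2})$. Consequently

$$D:=\|d_{k_0}\|+2\sum_{k_0<k\le K}\|e_k\|=O\big(\log t_K+(Q/t_K)^\alpha\big).$$

Lemma 2.5 gives $\|z^K\|\le\|Z(t_K)\|+D=O(t_K^\alpha)$. Now take $\ell^2$ norms in (17) over $m\le k\le K$. Using Lemma 2.5 and $\|w^K\|\le\|w^k\|$, we get

$$\|w^K\|\le2D/\sqrt Q+O(t_K^{\alpha-1}).$$

Therefore

$$(1+\|z^K\|)\|w^K\|=O\Big(\frac{t_K^\alpha\log t_K}{\sqrt Q}+Q^{\alpha-1/2}+t_K^{2\alpha-1}\Big)=O\big(t_K^{\alpha-1/2}\log t_K\big).$$

Since $\alpha<1/2$, Proposition 2.4 completes the proof. $\square$

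**Remark 5.3.** The constraint $g_4$ in Theorem 4.1 is of class $C^1$, which is the regularity assumed in [9]. We do not know whether (G) remains necessary for $C^\infty$ constraints. Our positive results concern the distance to $S$; we do not claim convergence to a single point when $S$ has more than one element.
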